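# Hölder-Stable Optimal Transport Between Low-Dimensional Data: Normal Identifiability, Map Recovery, and Intrinsic Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When data lie on an $m$-dimensional manifold in $\mathbb R^d$, first-order optimality determines only the tangential part of a transport map. We prove that a generic manifold also determines the normal part, with polynomial accuracy and in every codimension. For an open dense set of embedded $m$-manifolds, approximate minimizers of the semi-dual recovery step are Hölder close to one another. The bound holds simultaneously for all potentials and all sufficiently smooth target sets of dimension less than $m$, including targets chosen after the manifold. For a prescribed target, a small random polynomial perturbation of any smooth source gives an exponent that depends only on $m$, with a constant linear in $d$. We deduce that the max–min problem over such a target has no spurious solutions, that the optimal plan is Hölder stable in both marginals, and that noise annealing and sampling converge at polynomial rates. Both marginals may be singular, and no regularity of the optimal map is assumed. The exponents are not explicit.

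## 1. Introduction

Semi-dual neural optimal transport (SNOT) learns a map from a source $\mu$ to a target $\nu$ by solving
$$
\sup_{V\in C(\mathcal Y)}\ \inf_{T:\mathbb R^d\to\mathcal Y}\mathcal L(V,T),\qquad 
\mathcal L(V,T)=\int \big[c(x,T(x))-V(T(x))\big]\,d\mu+\int V\,d\nu . \tag{1}
$$
Here $c(x,y)=\frac12|x-y|^2$, and $\mathcal Y$ is a compact set carrying $\nu$. If $\mu$ has a Lebesgue density, Brenier's theorem identifies the solution. If $\mu$ lives on an $m$-dimensional manifold $\mathcal M$, exact solutions of (1) can be wrong (Choi et al., 2025).

Chu, Choi and Kwon (2026) showed that the component of $T$ tangent to $\mathcal M$ is always identified, while the normal component can be arbitrary. Their full recovery theorem assumes that a limiting potential is differentiable in all ambient directions. Their rates assume that the other marginal has a density on a convex body. The general stability theory meets a similar barrier: it needs a regular optimal map or a marginal of dimension greater than $d-1$ (Ford, 2026). This leaves the basic question for manifold data open. *Can optimal transport be learned when both marginals are low-dimensional?*

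**Why normal directions can be identified.** Normal ambiguity at $x$ means that two minimizers of $c(x,\cdot)-V$ differ by a vector normal to $\mathcal M$. Such pairs of target points can exist at every $x$, so the twist condition is unavailable. We show that if the target is smooth of dimension less than $m$, ambiguity on a large set forces algebraic relations among the derivatives of $\mathcal M$. **These relations involve neither the potential nor the target**, and a generic manifold violates them (Theorem 3.1).

**Why the target must be arbitrary.** The two marginals are often dependent. In restoration problems one is a degraded image of the other, and a generative model is fitted to the data. We therefore impose genericity only on the higher-dimensional support. The other may be flat, self-intersecting, or chosen adversarially.

**What governs the rate.** Against an adversarial target, the identifiability exponent must deteriorate with $d$ (Example 3.5). For a prescribed target, a small random deformation of the source gives **an exponent that depends only on the intrinsic dimension** (Theorem 3.2).

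The main results are these:

- (Theorem 3.1) A generic manifold satisfies a Hölder identifiability bound for all lower-dimensional smooth targets at once.
- (Theorem 3.2) After a random perturbation, the bound holds with an exponent independent of $d$.
- (Theorem 4.1) Identifiability gives a unique Monge map, an error bound for every approximate solution of (1), and stability in both marginals.
- (Theorems 5.1 & 5.2) Empirical plans and annealed maps converge at polynomial rates.

## 2. Preliminaries

For $V\in C(\mathcal Y)$, define the $c$-transform and the slack by
$$
V^c(x)=\min_{y\in\mathcal Y}\,[c(x,y)-V(y)],\qquad G_V(x,y)=c(x,y)-V(y)-V^c(x)\ge0 .
$$
The reduced objective is $\mathcal J(V)=\inf_T\mathcal L(V,T)=\int V^c d\mu+\int Vd\nu$. Every coupling $\pi$ of $\mu$ and $\nu$ satisfies
$$
\int G_V\,d\pi=\int c\,d\pi-\mathcal J(V). \tag{2}
$$
For compactly supported marginals, $\mathcal J$ attains its maximum, which equals $\frac12W_2^2(\mu,\nu)$ (Santambrogio, 2015, Chapter 1).

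**Approximate solutions.** We measure the errors in the inner and outer problems by
$$
\operatorname{Gap}(V,T)=[\mathcal L(V,T)-\mathcal J(V)]+[\tfrac12W_2^2(\mu,\nu)-\mathcal J(V)] .
$$
The gap vanishes exactly at solutions of (1). If an optimal map $T^\star$ exists, then
$$
\operatorname{Gap}(V,T)=\int \big[G_V(x,T(x))+G_V(x,T^\star(x))\big]\,d\mu . \tag{3}
$$

**Identifiability.** The ambiguity of the recovery step at tolerance $\delta$ is
$$
\operatorname{amb}_{V,\delta}(x)=\operatorname{diam}\{y\in\mathcal Y: G_V(x,y)\le\delta\}.
$$
We call $(\mu,\mathcal Y)$ *$(K,\alpha)$-identifiable* if
$$
\int \operatorname{amb}_{V,\delta}^2\,d\mu\le K\delta^\alpha\qquad\text{for all }V\in C(\mathcal Y)\text{ and }\delta>0. \tag{4}
$$
This passes to every measure $\mu'\le B\mu$, with constant $BK$.

**Lower-dimensional targets.** Fix $m\ge2$. For a $C^n$ map on a cube $[-1,2]^j$, let $\|\cdot\|_n$ be the supremum of the Euclidean norms of its partial derivatives of order at most $n$. A nonempty compact set $\mathcal Y$ is an *$(n,\Lambda)$-target* if
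$$
\mathcal Y\subset g([0,1]^{m-1})\quad\text{for some map $g$ with }\|g\|_n\le\Lambda .
$$
No rank or injectivity condition is imposed. For suitable $\Lambda$, this covers any finite union of compact smooth manifolds or polytopes of dimension less than $m$: parametrize the pieces on disjoint subcubes and use cutoffs. In particular, it covers the image of a compact set under a smooth or ReLU decoder with fewer than $m$ latent variables.

## 3. Generic Geometry Removes Off-Manifold Ambiguity

**Theorem 3.1 (Identifiability for all lower-dimensional targets).** *Let $2\le m\le d$. There are an integer $n=n(m,d)$ and a class of compact smooth $m$-dimensional submanifolds of $\mathbb R^d$, called nondegenerate, with the following properties.*

1. *Let $\mathcal M\subset\mathbb R^d$ be any compact smooth $m$-dimensional submanifold. Its embeddings with nondegenerate image form a $C^n$-open and $C^\infty$-dense set of embeddings. This set contains $(\mathrm{Id}+P)|_{\mathcal M}$ for Lebesgue-almost every sufficiently small polynomial map $P$ of degree at most $n$.*
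2. *If $\mathcal M$ is nondegenerate and $\Lambda\ge1$, there is $K=K(\mathcal M,\Lambda)$ such that*
$$
\int_{\mathcal M}\operatorname{amb}_{V,\delta}^2\,d\mathcal H^m\le K\delta^{1/n}
$$
*for every $(n,\Lambda)$-target $\mathcal Y$, every $V\in C(\mathcal Y)$ and every $\delta>0$.*

Letting $\delta\downarrow0$ shows that the minimizer defining $V^c(x)$ is unique for $\mathcal H^m$-a.e. $x\in\mathcal M$. Equivalently, $V^c$ is differentiable there in all $d$ directions. For transforms over $\mathcal Y$, this is the property assumed in Theorem 4.1 of Chu et al. (2026).

The next theorem starts from an arbitrary latent-variable model for the source.

**Theorem 3.2 (An intrinsic exponent after perturbation).** *For each $m\ge2$ there are $n=n(m)$ and $C_m$ such that the following holds in every ambient dimension $d$. Let $\Lambda\ge1$ and $0<\sigma\le1$. Let $f:[-1,2]^m\to\mathbb R^d$ satisfy $\|f\|_n\le\Lambda$, and let $\mathcal Y$ be an $(n,\Lambda)$-target. Let $P:\mathbb R^m\to\mathbb R^d$ be a polynomial map of degree at most $n$, with independent coefficients uniform on $[-1,1]$. Put*
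$$
\lambda_P=(f+\sigma P)_\#\mathrm{Unif}([0,1]^m).
$$
*Then $(\lambda_P,\mathcal Y)$ is $(K,\frac1{2n})$-identifiable for a random constant $K$ with*
$$
\mathbb E K\le C_m\,d\,\Lambda^4\sigma^{-2}.
$$

**Idea of the proofs.** If no Hölder bound holds, a sequence of counterexamples defines a field in which polynomially small errors vanish. Because the target has smaller dimension, each of two competing minimizers stays fixed along some direction in which the source point moves (Lemma A.1). The two directions force arbitrarily many independent algebraic relations among the derivatives of the source parametrization (Lemma A.2). Generic and random parametrizations admit only boundedly many.

**Practical takeaway.** If $T$ takes values in a lower-dimensional set, for example through a fixed decoder, generic geometry identifies the whole map without added noise. For unrestricted outputs, smoothing remains useful (Theorem 5.2).

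Three examples show the limits of these statements.

**Example 3.3 (Genericity is needed).** Let $\mathcal M$ lie in $\{x_d=0\}$, let $\mathcal Y=\{\pm\mathbf e_d\}$, and let $V=0$. Then $\operatorname{amb}_{V,0}=2$ on all of $\mathcal M$.

**Example 3.4 (The dimension threshold is sharp).** Take any $\mathcal M$ with $m<d$. Let $X$ be uniform on a small patch with a smooth unit normal field $\mathbf n$. Let $\nu$ be the law of $X\pm\tau\mathbf n(X)$, with an independent fair sign. For small $\tau$, the unique nearest point of $\mathcal M$ to $X\pm\tau\mathbf n(X)$ is $X$. The unique optimal plan therefore splits almost every source point, although the target is smooth and $m$-dimensional.

**Example 3.5 (The exponent in Theorem 3.1 must depend on $d$).** Suppose $d\ge\binom{m+j}{m}$, and let $f$ parametrize $\mathcal M$ near $f(0)$. By linear algebra, there is a unit vector $w$ with $w\cdot(f(s)-f(0))=O(|s|^{j+1})$. Take $\mathcal Y=\{0,w\}$, and choose $V$ so that both points are minimizers at $f(0)$. Then $\operatorname{amb}_{V,\delta}=1$ on a set of measure $\gtrsim\delta^{m/(j+1)}$.

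## 4. Identifiability Removes Spurious Solutions and Stabilizes Plans

In this section and the next, $\mu$ and $\nu$ are probability measures, $(\mu,\mathcal Y)$ is $(K,\alpha)$-identifiable, and $\nu$ is any measure on $\mathcal Y$. This covers every bounded density on a nondegenerate manifold, and every bounded density with respect to $\lambda_P$. Suppose $\operatorname{supp}\mu\cup\mathcal Y\subset\bar B_R$, and put
$$
\beta=\frac{\alpha}{1+\alpha},\qquad K'=K+4R^2 .
$$

**Theorem 4.1 (Full recovery and two-marginal stability).** *The optimal plan $\pi^\star$ from $\mu$ to $\nu$ is unique and is induced by a map $T^\star$. Moreover:*

1. *For every $V\in C(\mathcal Y)$ and every Borel map $T$ into $\mathcal Y$,*
$$
\|T-T^\star\|_{L^2(\mu)}^2\le K'\operatorname{Gap}(V,T)^\beta .
$$
*In particular, (1) has no spurious solutions.*
2. *Let $\mu',\nu'\in\mathcal P_2(\mathbb R^d)$ be arbitrary, and let $\pi'$ be any optimal plan between them. With $\eta=W_2(\mu,\mu')+W_2(\nu,\nu')$,*
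$$
W_2(\pi',\pi^\star)\le\eta+\sqrt{K'}\,(4R\eta)^{\beta/2}.
$$

**Practical takeaway.** A small objective gap certifies the normal component as well as the tangential one. The learned potential needs no convexity, and the supports need not be connected.

## 5. Rates for Sampling and Noise Annealing

### 5.1 Finite samples from two singular marginals

Let $\mu_N^\varepsilon=\frac1N\sum_i\delta_{X_i+\varepsilon Z_i}$, where the $X_i\sim\mu$ and $Z_i\sim\mathcal N(0,I_d)$ are independent. Let $\nu_N$ be the empirical measure of $N$ independent samples from $\nu$.

**Theorem 5.1 (Finite-sample rate).** *Suppose $\operatorname{supp}\mu$ and $\mathcal Y$ each lie in an $L$-Lipschitz image of $[0,1]^m$. Let $\varepsilon\ge0$, and let $\hat\pi$ be any measurably chosen optimal plan between $\mu_N^\varepsilon$ and $\nu_N$. Then*
$$
\mathbb E\,W_2(\hat\pi,\pi^\star)\le\eta_N+\sqrt{K'}\,(4R\eta_N)^{\beta/2},\qquad 
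\eta_N=\varepsilon\sqrt d+C_mL\,N^{-1/\max(m,5)} .
$$
*The same bound holds if the noise is added to the samples of $\nu$ instead.*

In the setting of Theorem 3.2, $\beta$ depends only on $m$, and $L,R\le C_m(\Lambda+\sqrt d)$. For fixed $m$ and a fixed density bound, the number of samples needed is therefore polynomial in $d$, $\Lambda$, $1/\sigma$ and the inverse accuracy. Plans are symmetric in their marginals, so the result also covers transport from the lower-dimensional measure to the higher-dimensional one.

### 5.2 Annealing with unrestricted outputs

Let $X\sim\mu$ and $Z\sim\mathcal N(0,I_d)$ be independent, and let $\mu_\varepsilon=\operatorname{Law}(X+\varepsilon Z)$ with $\varepsilon>0$.

**Theorem 5.2 (Map-level rate).** *Consider (1) for $(\mu_\varepsilon,\nu)$, with the whole ball $\bar B_R$ as output space. If $(V,T)$ has gap $\Gamma$ for this problem, then*
$$
\mathbb E\,|T(X+\varepsilon Z)-T^\star(X)|^2\le 2K'(4R\sqrt d\,\varepsilon)^\beta+8dR^{3/2}\sqrt{\Gamma/\varepsilon}.
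$$

**Practical takeaway.** Any schedule with $\varepsilon\to0$ and $\Gamma/\varepsilon\to0$ recovers the Monge map. The solver does not need to know either support.

## 6. Conclusion

Quadratic transport between a generic data manifold and any lower-dimensional smooth set is identifiable and Hölder stable in every codimension. Our compactness argument gives no numerical value for $n$ and no explicit test for nondegeneracy. Finding effective or sharp exponents, and the least smoothness required of the target, remains open.

## A. Proofs for Section 3

### A.1 Counterexamples and their limiting field

Put $k=m-1$ and $I=[0,1]$. For $s\in[-1,2]^m$ and $t\in[-1,2]^k$, consider
$$
b(s,t)=a(s,t)+f(s)\cdot g(t),
$$
where $a$ is scalar and $f,g$ take values in $\mathbb R^e$. A *potential* is a continuous function $v$ on a nonempty compact subset of $I^k$. Let $u(s)=\max_t[b(s,t)-v(t)]$, and call $t$ *$\delta$-active* at $s$ if $b(s,t)-v(t)\ge u(s)-\delta$. Define the compact set
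$$
S(v,\delta,\tau)=\{s\in I^m:\ |g(t^1)-g(t^2)|\ge\tau\text{ for some $t^1,t^2$ that are $\delta$-active at $s$}\}.
$$
The transport problem corresponds to $a=0$ and $v=\frac12|g|^2-V\circ g$ on $I^k\cap g^{-1}(\mathcal Y)$. In that case, $t$ is $\delta$-active at $s$ exactly when $G_V(f(s),g(t))\le\delta$.

Fix $m$ and $e$. A *bad sequence* consists of data $(a_n,f_n,g_n,v_n,\delta_n,S_n)$, for $n\ge2$, with $0<\delta_n\le2^{-n}$ and
$$
\|a_n\|_n,\ \|f_n\|_n,\ \|g_n\|_n\le\delta_n^{-1/n},\qquad S_n\subset S(v_n,\delta_n,\delta_n^{1/n}),\qquad |S_n|>\delta_n^{1/n}.
$$

**The field.** Fix a nonprincipal ultrafilter on $\mathbb N$. "For most $n$" means for all $n$ in some member of it. A real sequence $(c_n)$ is

- *moderate* if, for every $\kappa>0$, $|c_n|\le\delta_n^{-\kappa}$ for most $n$;
- *negligible* if, for some $\kappa>0$, $|c_n|\le\delta_n^{\kappa}$ for most $n$.

The negligible sequences form an ideal in the ring of moderate sequences. A non-negligible sequence has a moderate reciprocal, defined for most $n$. The quotient is therefore a field $\mathbb F$ of characteristic zero. The sequence $\delta_n^{1/n}$ is not negligible. Below, $M_n$ denotes a moderate sequence that may change from line to line.

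**Diagonal choice.** Suppose sets $B_n$ have outer measure greater than $\delta_n^{1/n}$, and that for each $j$ the sets $E_n^j$ have negligible outer measure. Then there are $\xi_n\in B_n$ such that, for each $j$, $\xi_n\notin E_n^j$ for most $n$. Indeed, for each fixed $j$, the union $E_n^1\cup\dots\cup E_n^j$ fails to cover $B_n$ for most $n$. Choose $\xi_n\in B_n$ outside this union, with $0\le j\le n$ as large as possible.

**Jets.** Write $z=(s,t^1,t^2)\in I^\ell$, where $\ell=m+2k$. Let $\mathcal R$ be the countable polynomial ring over $\mathbb Q$ in the coordinates of $z$ and the components of symbols $a^i_\gamma,f_\gamma,g^i_\gamma$. These symbols stand for $\partial^\gamma a(s,t^i)$, $\partial^\gamma f(s)$ and $\partial^\gamma g(t^i)$. The ring carries the commuting total derivatives $\partial_1,\dots,\partial_\ell$. Define
$$
b^i=a^i_0+f_0\cdot g^i_0,\qquad p^i=\nabla_sb^i,\qquad q^i=\nabla_{t^i}b^i .
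$$
Each $H\in\mathcal R$ gives, for large $n$, a function $H_n$ on $I^\ell$. Every fixed $C^j$ norm of $H_n$ is moderate.

Given points $z_n\in I^\ell$, let $\bar H\in\mathbb F$ be the class of $H_n(z_n)$. Let $\mathfrak p$ be the prime ideal $\{H:\bar H=0\}$, and let $\mathbb K$ be the field generated by all $\bar H$. Let $\mathcal T$ be the $\mathbb K$-space of derivations $D$ of $\mathbb K$ that obey the chain rule
$$
D\bar H=\overline{\nabla H}\cdot D\bar z\qquad(H\in\mathcal R). \tag{5}
$$
The map $D\mapsto D\bar z$ identifies $\mathcal T$ with
$$
\{\xi\in\mathbb K^\ell:\ \overline{\nabla H}\cdot\xi=0\text{ for all }H\in\mathfrak p\}.
$$
Indeed, for such a $\xi$, formula (5) is well defined on $\mathcal R/\mathfrak p$ and extends to its fraction field. Applying (5) twice and using the symmetry of second derivatives shows that $\mathcal T$ is closed under commutators.

### A.2 Ambiguity produces two invariant directions

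**Lemma A.1.** *For every bad sequence there are points $z_n=(s_n,t_n^1,t_n^2)$, with $s_n\in S_n$, such that:*

1. *$\bar p^1=\bar p^2$ and $\bar g^1_0\ne\bar g^2_0$;*
2. *for each $i=1,2$, some $D_i\in\mathcal T$ satisfies $D_i\bar t^i=0$, $D_i\bar q^i=0$ and $D_i\bar s\ne0$.*

**Proof.** We often omit the index $n$. Let $M\ge1$ be a moderate bound for the gradient and Hessian of $b$.

**Step 1: Tangential agreement.** Let $t^1,t^2$ be $\delta$-active at $s$. Use them as competitors at $s+\sqrt\delta\,\mathbf e_j$ and $s-\sqrt\delta\,\mathbf e_j$, in either order. Taylor's theorem gives
$$
\sqrt\delta\,|\partial_{s_j}b(s,t^1)-\partial_{s_j}b(s,t^2)|\le u(s+\sqrt\delta\,\mathbf e_j)+u(s-\sqrt\delta\,\mathbf e_j)-2u(s)+(2+M)\delta .
$$
The right side is nonnegative at every $s\in I^m$. Since $u$ is $M$-Lipschitz, the integral of its second difference over $I^m$ telescopes to at most $2M\delta$. By Markov's inequality, outside a set of measure $5mM\delta^{1/4}$, all these differences of partial derivatives are at most $\delta^{1/4}$.

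**Step 2: The pair $(t,q)$ has only $k$ degrees of freedom.** Let $t$ be $\delta$-active at $s$, and $t'$ at $s'$. Put $q=\nabla_tb(s,t)$ and $q'=\nabla_tb(s',t')$. Adding the two activity inequalities and expanding gives
$$
(q-q')\cdot(t-t')\ge-M|t-t'|^2-2\delta .
$$
Use Minty's change of variables $\zeta=q+2Mt\in\mathbb R^k$. Then $(\zeta-\zeta')\cdot(t-t')\ge|t-t'|^2-2\delta$, so
$$
|t-t'|+|q-q'|\le4M\big(|\zeta-\zeta'|+\sqrt{2\delta}\big). \tag{6}
$$

**Step 3: Choice of the points.** For each $s\in S_n$, fix a triple $z(s)=(s,t^1(s),t^2(s))$ witnessing $s\in S(v_n,\delta_n,\delta_n^{1/n})$. Let $\zeta^i(s)$ be the corresponding vectors from Step 2. Enumerate $\mathcal R$.

Fix $i\in\{1,2\}$ and an integer $J\ge2$, and put $h=\delta_n^{1/J}$. Partition $S_n$ into classes according to:

- the grid cube of side $h$ containing $\zeta^i(s)$;
- the grid cube of side $h^{1/(4\ell)}$ containing $z(s)$;
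- which of the first $J$ polynomials $H$ satisfy $|H_n(z(s))|\le h$.

There are at most $M_nh^{-k-1/4}$ classes. A class of diameter less than $h^{1-1/(2m)}$ has outer measure at most $h^{m-1/2}$. Since $k=m-1$, these small classes together have outer measure at most $M_nh^{1/4}$, which is negligible.

By diagonal choice, select $s_n\in S_n$ avoiding the exceptional set of Step 1 and the small classes for each $(i,J)$. Put $z_n=z(s_n)$. Then assertion 1 holds. Moreover, for each $(i,J)$ and most $n$, the class of $s_n$ contains a point $s_n'$ with
$$
|s_n'-s_n|\ge\tfrac13h^{1-1/(2m)}. \tag{7}
$$

**Step 4: Existence of $D_i$.** Suppose assertion 2 fails for $i$. Let $\mathcal F$ consist of $\mathfrak p$ and the components of $t^i$ and $q^i$. Choose $H^1,\dots,H^\varrho\in\mathcal F$ whose evaluated gradients form a basis of $\operatorname{span}_{\mathbb K}\{\overline{\nabla H}:H\in\mathcal F\}$. Add coordinate functions $H^{\varrho+1},\dots,H^\ell$ whose gradients complete it to a basis of $\mathbb K^\ell$.

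The Jacobian of $\mathbf H=(H^1,\dots,H^\ell)$ is invertible over the local ring $\mathcal R_{\mathfrak p}$. Let $X_1,\dots,X_\ell$ be the dual vector fields, with coefficients in that ring, so that $X_jH^{j'}=\mathbf 1_{j=j'}$.

For $j>\varrho$, we have $\overline{X_jH}=0$ for every $H\in\mathcal F$. Thus $X_j$ preserves the ideal $\mathfrak p\mathcal R_{\mathfrak p}$, and it induces an element of $\mathcal T$ that kills $\bar t^i$ and $\bar q^i$. Our supposition gives $\overline{X_js}=0$. Since these fields preserve the ideal,
$$
\overline{X^\gamma s}=0\quad\text{for every multi-index $\gamma\neq0$ supported on }\{j>\varrho\}. \tag{8}
$$

For most $n$, the map $\mathbf H_n$ is a coordinate system near $z_n$, with coordinate fields given by the $X_j$. Hence the function
$$
z'\longmapsto s'-\sum_{|\gamma|<4\ell}\frac{(X^\gamma s)_n(z_n)}{\gamma!}\,\big(\mathbf H_n(z')-\mathbf H_n(z_n)\big)^\gamma
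$$
vanishes at $z_n$ together with its derivatives of order less than $4\ell$. Its coefficients are moderate, so its $C^{4\ell}$ norm on all of $I^\ell$ is moderate. By Taylor's theorem and (8), there is $\kappa>0$ such that, for most $n$ and all $z'\in I^\ell$,
$$
|s'-s_n|\le M_n\Big(\sum_{j\le\varrho}|H^j_n(z')-H^j_n(z_n)|+|z'-z_n|^{4\ell}\Big)+\delta_n^\kappa . \tag{9}
$$

Choose $J\ge\max(2,1/\kappa)$ so large that every $H^j\in\mathfrak p$ is among the first $J$ polynomials and satisfies $|H_n^j(z_n)|\le h$ for most $n$. Take $z'=z(s_n')$. By the definition of the classes and by (6), the right side of (9) is at most $M_nh$. This contradicts (7). ∎

### A.3 Two invariant directions force many algebraic relations

Let $\mathbb K_0\subset\mathbb K$ be the subfield generated by $\bar z$ and all the $\bar a^i_\gamma$. The derivatives of $g$ are not among its generators. This is what will make Theorem 3.1 uniform in the target. Let $N_r=e\binom{m+r}{m}$ be the number of scalar entries of $(f_\gamma)_{|\gamma|\le r}$.

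**Lemma A.2.** *Under the conclusions of Lemma A.1,*
$$
N_r-\operatorname{trdeg}_{\mathbb K_0}\mathbb K_0(\bar f_\gamma:|\gamma|\le r)\longrightarrow\infty\qquad\text{as }r\to\infty .
$$

We use one standard fact (Eisenbud, 1995, Theorem 16.14). For fields $\mathbb K_0\subset\mathbb L$ of characteristic zero, elements of $\mathbb L$ are algebraically independent over $\mathbb K_0$ exactly when their Kähler differentials are linearly independent in $\Omega_{\mathbb L/\mathbb K_0}$.

**Proof.** We omit the bars on $z,s,t^i,b^i,q^i$, and write $p=\bar p^1=\bar p^2$ and $w=\bar g_0^1-\bar g_0^2\ne0$.

**Step 1: Adjoining a common potential.** On $\mathcal T$, consider the one-form
$$
\lambda(D)=p\cdot Ds=Db^i-q^i\cdot Dt^i\qquad(i=1,2).
$$
Its exterior derivative is
$$
\omega(D,D')=D\lambda(D')-D'\lambda(D)-\lambda([D,D'])=D'q^i\cdot Dt^i-Dq^i\cdot D't^i .
$$
Thus both $D_1$ and $D_2$ belong to $\mathcal C=\{D\in\mathcal T:\omega(D,\cdot)=0\}$. For $D,D'\in\mathcal C$, the identity $\mathrm d\omega(D,D',D'')=0$ reduces to $\omega([D,D'],D'')=0$. So $\mathcal C$ is closed under commutators.

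Row reduction in $\mathbb K^\ell$ gives a basis $\Delta_1,\dots,\Delta_\varrho$ of $\mathcal C$ dual to some of the coordinates of $z$. The commutators of these derivations lie in $\mathcal C$ and kill those coordinates, so they vanish.

Let $\mathbb L=\mathbb K(U)$, with $U$ transcendental. Extend the $\Delta_j$ by $\Delta_jU=\lambda(\Delta_j)$. They still commute, because $[\Delta_j,\Delta_{j'}]U=\omega(\Delta_j,\Delta_{j'})=0$. Extend $D_1,D_2$ by linearity.

**Step 2: A module of differentials.** A derivation $D$ of $\mathbb L$ acts on $\Omega=\Omega_{\mathbb L/\mathbb Q}$ by contraction and by Lie derivative:
$$
\iota_D(x\,\mathrm dy)=x\,Dy,\qquad \operatorname{Lie}_D(x\,\mathrm dy)=(Dx)\,\mathrm dy+x\,\mathrm d(Dy).
$$
Let $\Omega_0$ be the common kernel of the $\iota_{\Delta_j}$. Because the $\Delta_j$ commute, their Lie derivatives commute and preserve $\Omega_0$. So $\Omega_0$ is a left module over the ring $\mathcal D$ of differential operators $\sum c_\gamma\Delta^\gamma$ with coefficients in $\mathbb L$. The identity
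$$
\operatorname{Lie}_{xD}\theta=x\operatorname{Lie}_D\theta+(\iota_D\theta)\,\mathrm dx
$$
shows that every $D\in\mathcal C$ acts on $\Omega_0$ by its own Lie derivative.

For $H\in\mathcal R$, put $\Theta(H)=\mathrm d\bar H-\overline{\nabla H}\cdot\mathrm dz$. The map $\Theta$ obeys the Leibniz rule. By (5), it takes values in $\Omega_0$ and satisfies
$$
D\,\Theta(H)=\sum_j(Dz_j)\,\Theta(\partial_jH)\qquad(D\in\mathcal C). \tag{10}
$$
In particular, the $\mathbb L$-span $\mathcal A$ of all the $\Theta(a^i_\gamma)$ is a submodule.

Now define
$$
\eta_i=\mathrm d(U-b^i)+q^i\cdot\mathrm dt^i,\qquad \chi_i=\eta_i+\bar f_0\cdot\Theta(g_0^i).
$$
They belong to $\Omega_0$ by Step 1. Expanding $\mathrm db^i$ gives
$$
\chi_i=\mathrm dU-p\cdot\mathrm ds-\Theta(a^i_0)-\bar g^i_0\cdot\Theta(f_0).
$$
Consequently,
$$
\chi_2-\chi_1\equiv w\cdot\Theta(f_0)\pmod{\mathcal A}. \tag{11}
$$

The derivation $D_i$ kills $t^i$, $q^i$ and $U-b^i$, so it kills $\eta_i$. By (10), it also kills the components of $\Theta(g^i_0)$. These forms span a finite-dimensional $D_i$-stable space that contains $\chi_i$. Hence $B_i\chi_i=0$ for some operator
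$$
B_i=D_i^{o_i}+\text{terms of lower order},\qquad o_i\ge1.
$$

**Step 3: A common annihilator.** We construct an operator that kills both $\chi_i$ and whose leading term is a product of powers of $D_1$ and $D_2$.

Let $\mathcal D_j$ denote the operators of order at most $j$, with $\mathcal D_{-1}=0$. The associated graded ring is a commutative polynomial ring over $\mathbb L$, so it is Noetherian. Put
$$
\chi=(\chi_1,\chi_2),\qquad \mathcal E_j=\mathcal D_j\chi_1\oplus\mathcal D_j\chi_2 .
$$
The graded module $\bigoplus_j\mathcal E_j/\mathcal E_{j-1}$ has two generators. Its submodule
$$
\bigoplus_j(\mathcal D\chi\cap\mathcal E_j)/(\mathcal D\chi\cap\mathcal E_{j-1})
$$
therefore has finitely many homogeneous generators. Represent them as $A\chi$, with operators $A$ of order at most some $c_0$. Subtracting combinations of these representatives and inducting on $j$ gives
$$
\mathcal D\chi\cap\mathcal E_j\subset\mathcal D_{j+c_0}\chi . \tag{12}
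$$

Let $B=B_1B_2$, which has order $o=o_1+o_2$. For $A\in\mathcal D_j$, the operators $BA$, $AB_2B_1$ and $AB_1B_2$ agree modulo $\mathcal D_{j+o-1}$. Hence $B\mathcal E_j\subset\mathcal E_{j+o-1}$, and so $B^{c_0+1}\chi\in\mathcal E_{(c_0+1)(o-1)}$. By (12), $B^{c_0+1}\chi=B'\chi$ for some $B'$ of order less than $r_0:=(c_0+1)o$.

The operator $B^{c_0+1}-B'$ kills $\chi_1$ and $\chi_2$. Multiplying on the left by powers of $D_1$, we obtain for every $r\ge r_0$ a common annihilator
$$
A_r=D_1^{r_1}D_2^{r_2}+\text{terms of lower order},\qquad r_1+r_2=r .
$$

**Step 4: Counting relations.** Apply $A_r$ to (11) and expand using (10). This gives
$$
\sum_{|\gamma|\le r}c_{r,\gamma}\cdot\Theta(f_\gamma)\in\mathcal A,\qquad c_{r,\gamma}\in\mathbb L^e .
$$
As a polynomial in $\xi=(\xi_1,\dots,\xi_m)$, the top-order part is
$$
\sum_{|\gamma|=r}c_{r,\gamma}\,\xi^\gamma=(\xi\cdot D_1s)^{r_1}(\xi\cdot D_2s)^{r_2}\,w\ne0 .
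$$
The natural map $\Omega\to\Omega_{\mathbb L/\mathbb K_0}$ kills $\mathcal A$ and $\mathrm dz$. So $\sum_\gamma c_{r,\gamma}\cdot\mathrm d\bar f_\gamma=0$ in $\Omega_{\mathbb L/\mathbb K_0}$. The relations of orders $r_0,\dots,r$ are linearly independent, since their top orders differ. The transcendence degree is therefore at most $N_r-(r-r_0+1)$. ∎

### A.4 Proof of Theorem 3.1

Take $a=0$ and $e=d$. Call a rational polynomial in finitely many of the variables $f_\gamma$ *thin* if its real zero set has codimension greater than $m$. Enumerate the thin polynomials as $Q_1,Q_2,\dots$. By inserting copies of the constant $1$, arrange that $Q_j$ involves only derivatives of order at most $j$. Write $Q_j[f](s)$ for its value on the derivatives of $f$ at $s$.

**Proposition A.3.** *There are $n\ge2$ and $\delta_0>0$, depending only on $m$ and $d$, with the following property. If $0<\delta\le\delta_0$ and $\|f\|_n,\|g\|_n\le\delta^{-1/n}$, then every potential $v$ satisfies*
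$$
\Big|\Big\{s\in S(v,\delta,\delta^{1/n}):\ \min_{j\le n}|Q_j[f](s)|\ge\delta^{1/n}\Big\}\Big|\le\delta^{1/n}.
$$

**Proof.** Otherwise there is a bad sequence in which $S_n$ is the displayed set. Apply Lemmas A.1 and A.2. Here $\mathbb K_0=\mathbb Q(\bar z)$ has transcendence degree at most $\ell$. Hence, for some $r$,
$$
\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\bar f_\gamma:|\gamma|\le r)<N_r-m .
$$
The ideal of rational relations among these elements thus defines a variety of codimension greater than $m$. The sum of the squares of a finite set of generators is a thin polynomial $Q_j$, and $\bar Q_j=0$. But $|Q_j[f_n](s_n)|\ge\delta_n^{1/n}$ for $n\ge j$, so $\bar Q_j\ne0$. This is a contradiction. ∎

Fix this $n$, and let $\mathcal Z=\{Q_1\cdots Q_n=0\}\subset\mathbb R^{N_n}$. This algebraic set has codimension greater than $m$. Call $\mathcal M$ **nondegenerate** if each of its points has a smooth local parametrization whose $n$-jet at that point lies outside $\mathcal Z$.

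**Proof of (1).** A nondegenerate manifold is covered by finitely many compact chart pieces on which the jets stay a positive distance from $\mathcal Z$. This persists under $C^n$-small perturbations, which proves openness.

Now let $f$ be a local parametrization of an arbitrary $\mathcal M$. Consider the smooth map sending $(s,P)$ to the $n$-jet of $f+P\circ f$ at $s$. Since $f$ is an immersion, this map is an affine surjection in $P$ for each $s$. It is therefore a submersion.

The set $\mathcal Z$ is a finite union of manifolds of codimension greater than $m$. Its preimage is thus a finite union of manifolds whose dimension is less than that of the space of $P$. Their projections to that space are null. A finite atlas gives the almost-everywhere statement. Applying it to the image of any embedding gives density.

**Proof of (2).** Cover $\mathcal M$ by finitely many small compact chart pieces on which $|Q_1[f]|,\dots,|Q_n[f]|$ are bounded below. Translate each parameter domain into $I^m$, and extend $f$ to $[-1,2]^m$ by a cutoff. For $\delta$ below a threshold depending only on $\mathcal M$ and $\Lambda$, Proposition A.3 applies to all the pieces. It gives $\operatorname{amb}_{V,\delta}\le\delta^{1/n}$ outside a subset of $\mathcal M$ of measure at most $C_{\mathcal M}\delta^{1/n}$. On that subset, and for larger $\delta$, use $\operatorname{amb}_{V,\delta}\le2\Lambda$. ∎

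### A.5 Proof of Theorem 3.2

We now take $e=1$ and allow $a\ne0$.

**Proposition A.4.** *There are $n\ge2$ and $\delta_0>0$, depending only on $m$, with the following property. Let $0<\delta\le\delta_0$ and $\|a\|_n,\|g\|_n\le\delta^{-1/n}$. Let $f$ be a polynomial of degree at most $n$, with independent coefficients uniform on $[-1,1]$. Then the event*
$$
\sup_v|S(v,\delta,\delta^{1/n})|>\delta^{1/n}
$$
*has outer probability at most $\delta^{1/n}$.*

**Proof.** Otherwise, for each $n$ there are $a_n,g_n,\delta_n$ for which this event $\mathcal B_n$ has outer probability greater than $\delta_n^{1/n}$. We may take $\delta_n\le2^{-n}$ so small that every possible $f$ satisfies $\|f\|_n\le\delta_n^{-1/n}$.

**Step 1: Random jets rarely satisfy $\ell+1$ independent equations.** A *system* consists of an integer $r$, distinct multi-indices $\gamma_0,\dots,\gamma_\ell$ of order at most $r$, and polynomials $H^0,\dots,H^\ell\in\mathcal R$. We require that $H^j$ involve only $z$, the variables $a^i_\gamma$, the variable $f_{\gamma_j}$, and those $f_\gamma$ with $|\gamma|\le r$ and $\gamma\notin\{\gamma_0,\dots,\gamma_\ell\}$. Put $\dot H^j=\partial H^j/\partial f_{\gamma_j}$.

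Fix a system and an integer $J\ge1$. Put $h=\delta_n^{1/J}$ and $\kappa=1/(4\ell+4)$. Let $E_n$ be the event that, at some $z\in I^\ell$,
$$
|H^j_n(z)|\le h\quad\text{and}\quad|\dot H^j_n(z)|\ge2h^\kappa\qquad(j=0,\dots,\ell).
$$
These functions have moderate Lipschitz constants, uniformly in $f$. Fix an $h$-net of $I^\ell$ with $O(h^{-\ell})$ points. For most $n$, the event $E_n$ implies that at some net point,
$$
|H_n^j|\le h^{1-\kappa}\quad\text{and}\quad|\dot H_n^j|\ge h^\kappa\qquad(j=0,\dots,\ell). \tag{13}
$$

At a fixed $s$, and for $n\ge r$, the $r$-jet of $f$ has density at most $1$. To see this, condition on the coefficients of degree greater than $r$. The jet is then an affine triangular function of the other coefficients, with diagonal entries $\gamma!$. The jet also lies in a box of moderate size.

Fix all its entries except $f_{\gamma_0},\dots,f_{\gamma_\ell}$. A one-variable polynomial of bounded degree has boundedly many intervals of monotonicity. So (13) confines each remaining entry, separately, to a set of length $O(h^{1-2\kappa})$. Therefore
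$$
\mathbb P(E_n)\le M_n\,h^{-\ell+(\ell+1)(1-2\kappa)}=M_nh^{1/2},
$$
which is negligible.

**Step 2: Contradiction.** There are countably many systems and integers $J$. By diagonal choice, select $f_n\in\mathcal B_n$ avoiding each of the corresponding events for most $n$. With suitable potentials $v_n$, these form a bad sequence.

Apply Lemmas A.1 and A.2. For large $r$, there are $\ell+1$ elements $\bar f_{\gamma_j}$ that are algebraic over the field generated by $\mathbb K_0$ and the remaining $\bar f_\gamma$ with $|\gamma|\le r$. Clear denominators in their minimal polynomials. Since the characteristic is zero, this gives a system with $\overline{H^j}=0$ and $\overline{\dot H^j}\ne0$ for every $j$. For large $J$, the point $z_n$ then witnesses $f_n\in E_n$ for most $n$. This is a contradiction. ∎

**Proof of Theorem 3.2.** Fix a countable dense set $\mathcal V\subset C(\mathcal Y)$, and define the random variable
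$$
\Psi(\delta)=\sup_{V\in\mathcal V}\int\operatorname{amb}_{V,\delta}^2\,d\lambda_P .
$$
For each coordinate $j\le d$, condition on the other components of $P$ and write
$$
(f+\sigma P)(s)\cdot g(t)=a(s,t)+P_j(s)\,\sigma g_j(t),\qquad\|a\|_n\le C_m\sqrt d\,\Lambda^2 .
$$

Suppose $\delta\le\delta_0$ and $\delta^{-1/n}\ge C_m\sqrt d\,\Lambda^2$. Apply Proposition A.4 to the scalar functions $P_j$ and $\sigma g_j$, and take a union bound over $j$. With probability at least $1-d\delta^{1/n}$, every $V\in\mathcal V$ satisfies $\operatorname{amb}_{V,\delta}^2\le d\sigma^{-2}\delta^{2/n}$ outside a set of $\lambda_P$-measure at most $d\delta^{1/n}$. Since always $\operatorname{amb}_{V,\delta}\le2\Lambda$, we obtain
$$
\mathbb E\Psi(\delta)\le C_m\,d\,\Lambda^4\sigma^{-2}\delta^{1/n}.
$$
For the remaining values of $\delta$, the same bound follows from $\Psi\le4\Lambda^2$ after enlarging $C_m$.

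If $\|V-V'\|_\infty\le\delta/2$, then $\operatorname{amb}_{V,\delta}\le\operatorname{amb}_{V',2\delta}$. Hence (4) holds for all $V$ and $\delta$, with $\alpha=1/(2n)$ and
$$
K=8\Lambda^2+2\sum_{j\ge0}2^{j/(2n)}\Psi(2^{-j}).
$$
Summing the geometric series gives the bound on $\mathbb EK$. ∎

## B. Proofs for Sections 4 and 5

**Lemma B.1.** *Let $X\sim\mu$, and let $Y_1,Y_2$ be random points of $\mathcal Y$. For every $V\in C(\mathcal Y)$,*
$$
\mathbb E|Y_1-Y_2|^2\le K'\big(\mathbb E[G_V(X,Y_1)+G_V(X,Y_2)]\big)^\beta .
$$

**Proof.** Let $\Gamma$ be the expectation on the right. If both slacks are at most $\delta$, then $|Y_1-Y_2|\le\operatorname{amb}_{V,\delta}(X)$. The complementary event has probability at most $\Gamma/\delta$. The left side is therefore at most $K\delta^\alpha+4R^2\Gamma/\delta$. Take $\delta=\Gamma^{1/(1+\alpha)}$, or let $\delta\downarrow0$ if $\Gamma=0$. ∎

### B.1 Proof of Theorem 4.1

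Let $V^\star$ maximize $\mathcal J$. By (2), every optimal plan is concentrated on $\{G_{V^\star}=0\}$. By (4), this set has exactly one point over $\mu$-a.e. $x$. So the optimal plan is unique and is induced by a map $T^\star$. Part 1 follows from (3) and Lemma B.1.

For part 2, glue couplings so that $(X',Y')\sim\pi'$, while $(X,X')$ and $(Y,Y')$ are optimal couplings of $(\mu,\mu')$ and $(\nu,\nu')$. The triangle inequality gives $\|X-Y\|_{L^2}\le W_2(\mu,\nu)+2\eta$. Both $\|X-Y\|_{L^2}$ and $W_2(\mu,\nu)$ are at most $2R$. Hence, by (2),
$$
\mathbb E\,G_{V^\star}(X,Y)=\tfrac12\big(\|X-Y\|_{L^2}^2-W_2^2(\mu,\nu)\big)\le4R\eta .
$$
Lemma B.1 gives
$$
\mathbb E|Y-T^\star(X)|^2\le K'(4R\eta)^\beta. \tag{14}
$$
Comparing $(X',Y')$ with $(X,T^\star(X))$ proves the claim. ∎

The proof of (14) also applies to a non-optimal coupling $(X,X')$, with $\eta=\|X-X'\|_{L^2}+W_2(\nu,\nu')$.

### B.2 Proof of Theorem 5.1

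For any probability measure $\rho$ on $[0,1]^j$ with $j\ge5$, its empirical measure satisfies $\mathbb EW_2^2(\rho,\rho_N)\le C_jN^{-2/j}$ (Fournier and Guillin, 2015, Theorem 1). Lift $\mu$ and $\nu$ to $[0,1]^m$ by Borel sections of the Lipschitz maps, and apply this bound with $j=\max(m,5)$. Pairing each sample with its noisy version adds at most $\varepsilon\sqrt d$ in expectation. Thus $\mathbb E\eta\le\eta_N$. Theorem 4.1(2) and Jensen's inequality finish the proof. ∎

### B.3 Proof of Theorem 5.2

Let $T_\varepsilon$ be the Brenier map from $\mu_\varepsilon$ to $\nu$. Apply (14) with $X'=X+\varepsilon Z$ and $Y=Y'=T_\varepsilon(X')$:
$$
\mathbb E|T_\varepsilon(X+\varepsilon Z)-T^\star(X)|^2\le K'(4R\sqrt d\,\varepsilon)^\beta. \tag{15}
$$

Now take the $c$-transform over $\bar B_R$. The function $\phi=\frac12|\cdot|^2-V^c$ is $R$-Lipschitz, and it satisfies $\phi(x+\xi)\ge\phi(x)+\xi\cdot y-G_V(x,y)$. Hence, for $\tau>0$,
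$$
\tau|y_j-y_j'|\le\phi(x+\tau\mathbf e_j)+\phi(x-\tau\mathbf e_j)-2\phi(x)+G_V(x,y)+G_V(x,y').
$$
The density of $\mu_\varepsilon$ satisfies $\|\partial_j\mu_\varepsilon\|_{L^1}\le1/\varepsilon$. Moving one finite difference onto the density bounds the integral of the second difference by $R\tau^2/\varepsilon$.

Take $y=T(x)$ and $y'=T_\varepsilon(x)$, integrate, and use (3). Optimizing in $\tau$ gives
$$
\int|(T-T_\varepsilon)_j|\,d\mu_\varepsilon\le2\sqrt{R\Gamma/\varepsilon}.
$$
Therefore $\int|T-T_\varepsilon|^2d\mu_\varepsilon\le4dR^{3/2}\sqrt{\Gamma/\varepsilon}$. Combining this with (15) proves the theorem. ∎

## C. Related Works

**Neural transport.** Choi et al. (2025) introduced smoothing to remove spurious solutions. Chu et al. (2026), the starting point of this paper, proved tangential identifiability and finite-sample rates with one regular marginal. Step 1 of Lemma A.1 is a quantitative form of their tangential argument. The duality-gap bounds of Makkuva et al. (2020) and Rout et al. (2022) assume a strongly convex learned potential.

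**Existence of maps.** The theorem of Brenier (1991) and McCann (1995) applies when the source vanishes on sets of dimension $d-1$. A condition of this kind is necessary if all targets are allowed (Gigli, 2011). Gangbo and McCann (2000) and Jeong and Kitagawa (2023) study splitting and its absence on convex hypersurfaces. McCann and Pass (2020) treat unequal dimensions under the twist condition. McCann and Rifford (2016) study uniqueness of plans for smooth costs without twist.

**Stability.** For full-dimensional sources, Delalande and Mérigot (2023) obtained the exponent $1/6$ in $W_1$, and Mérigot (2026) obtained the sharp exponent $1/4$. For the sharp exponent $1/3$ in $W_2$, see OpenAI (2026) and Letrouit and Manole (2026). Cazelles et al. (2026) perturb both marginals. Ford (2026) gives sharp two-marginal bounds when $\mu(B(x,r))\lesssim r^{d-1+\theta}$ with $\theta>0$. Li and Nochetto (2021) assume a Lipschitz optimal map instead. These results have explicit exponents and are stronger than ours where they apply. We know of no earlier general Hölder bound for plans between two marginals of high codimension that avoids both twist and regularity of the map.

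**Methods.** Deriving stability from an integrated bound such as (4) follows Carlier et al. (2025), Mérigot (2026) and Ford (2026); the new step is proving (4) on submanifolds. The change of variables in Lemma A.1 is due to Minty (1962), and was used for general transport costs by McCann et al. (2012). The limiting field is a standard nonarchimedean construction (Lightstone and Robinson, 1975). Extracting algebraic structure from an ultraproduct of counterexamples is familiar from Elekes–Szabó theory (Bays and Breuillard, 2021). Counting derivatives to exclude representations by functions of fewer variables goes back to Hilbert and to Ostrowski (1920). Step 3 of Lemma A.2 is the standard good-filtration argument for $\mathcal D$-modules (Hotta et al., 2008). Theorem 3.2 is a smoothed analysis in the sense of Spielman and Teng (2004).
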